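\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\mathcal{N}}
\newcommand{\diag}{\operatorname{diag}}

\title{Sharp thresholds for variance-weighted spectral clustering\\ in panel data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that each of $n$ individuals in a panel belongs to one of several latent groups, and that we hold a coefficient estimate and a variance estimate for every individual. Yu, Gu and Volgushev showed that variance-weighted spectral clustering recovers the groups when their separation dominates both the largest estimation error and $(\log n)/\sqrt T$. We replace these two requirements by a single explicit threshold and show that its constants cannot be improved under their assumptions. The term $\log n$ becomes the logarithm of the ratio of the largest to the smallest group size, and the number of groups plays no role. The result follows from a finite-sample condition that is weaker than theirs by a factor of at least $\sqrt n$ and is optimal up to a constant. For approximately Gaussian estimates with individual-specific covariances we bound the number of misclassified individuals from both sides. When the covariances are proportional, this gives the exact error exponent and recovery threshold. The conditions are verified for logistic and quantile regression.
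\end{abstract}

\section{Introduction}

Latent groups offer a compromise between pooling all individuals in a panel and giving each of them separate coefficients. Since membership is not observed, a basic question about any grouping method is how far apart the groups must be before the method finds them.

Three kinds of methods are in common use. Penalized estimators shrink individual coefficients towards a few common values (Su, Shi and Phillips, 2016). Iterative estimators alternate between assigning individuals and refitting the model (Lin and Ng, 2012; Bonhomme and Manresa, 2015). Two-step estimators fit each individual once and then cluster the estimates (Wang and Su, 2021). The procedure of Yu, Gu and Volgushev (2022), henceforth YGV, is of the third kind. It standardizes the difference between two estimates by their estimated variances and feeds the result to the spectral algorithm of Ng, Jordan and Weiss (2002). It needs only summary statistics.

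Let $\Delta_{\min}$ be the smallest distance between group coefficients and $a_{n,T}$ the largest estimation error. For $\sqrt T$-consistent estimators, the main theorem of YGV (their Theorem 3.2) guarantees perfect classification if
\begin{equation}\label{eq:old}
a_{n,T}=o_\PP(\Delta_{\min})\qquad\text{and}\qquad \log n=o(\sqrt T\Delta_{\min}).
\end{equation}
YGV point out that neither necessary and sufficient conditions nor sharp results on the share of correctly grouped individuals were available to them.

In this paper we address both points without changing their algorithm. Let $\rho$ be the ratio of the largest to the smallest group size, and let $m\le M$ bound the eigenvalues of the limiting weight matrices. Our main result replaces \eqref{eq:old} by the requirement that $\sqrt T\Delta_{\min}$ diverge and exceed, by an arbitrarily small fixed percentage, the level
\begin{equation}\label{eq:new}
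2\Big(1+\sqrt{M/m}\Big)\sqrt T\,a_{n,T}+\sqrt M\,\log\rho .
\end{equation}
Below this level the algorithm can fail. In standard models with groups of comparable size, the required order of separation therefore drops from $(\log n)/\sqrt T$ to $\sqrt{(\log n)/T}$, however many groups there are. The term $\sqrt M\log\rho$ is needed, with this constant, even for i.i.d.\ Gaussian errors.

The first term in \eqref{eq:new} guards against the least favourable arrangement of errors. For approximately Gaussian errors we go further and identify the classification rule that the algorithm implements. This yields upper and lower bounds on the number of mistakes. It also shows that pairwise variance weighting can be arbitrarily less efficient than an oracle when the covariance matrices differ in shape. One reassignment step removes the loss.

Related work on spectral clustering falls into two strands. The first gives deterministic guarantees. Peng, Sun and Zanetti (2017) bound the misclassified volume. Ling and Strohmer (2020) obtain exact recovery, free of the number of clusters, for a semidefinite relaxation. Closest to our finite-sample result, apart from YGV, is Boedihardjo, Deng and Strohmer (2021). They treat the unnormalized Laplacian under a more general measure of within-group connectivity than ours, and their condition involves $\log n$ and the number of clusters. The sensitivity of spectral methods to unequal cluster sizes was studied by Qian and Saligrama (2013).

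The second strand concerns mixture models. The optimal error exponent and recovery threshold for Gaussian mixtures are attained by Lloyd-type iterations, linear spectral methods and semidefinite programs (Lu and Zhou, 2016; L\"offler, Zhang and Zhou, 2021; Chen and Yang, 2021; Chen and Zhang, 2021). Guarantees for kernel spectral methods are given by Schiebinger, Wainwright and Yu (2015), Lin et al.\ (2026) and Zhang et al.\ (2026), and Qing (2026) treats individual heterogeneity through a hollowed Gram matrix. Thus the order $\sqrt{(\log n)/T}$ is familiar from other procedures. What is new, to our knowledge, are matching upper and lower thresholds for the normalized Laplacian under unbounded imbalance, and error exponents for a kernel whose metric changes from pair to pair.

Section 2 describes the setting and the algorithm. Section 3.1 contains the generic results, Section 3.2 the results for approximately Gaussian estimates, and Section 3.3 the verification in examples. Section 4 concludes. Proofs are collected in the supplementary material.

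\section{Setting and methodology}

\subsection{General setting}

The individuals $1,\dots,n$ are partitioned into $G\ge2$ non-empty groups $I_1,\dots,I_G$, where $G$ is known. Individual $i$ has label $g_i$ and coefficient $\beta^*_{g_i}\in\R^p$. We observe estimates $\hat\beta_i$ and positive definite weight matrices $\hat\Sigma_{i,j}=\hat\Sigma_{j,i}$. The leading choice is $\hat\Sigma_{i,j}=\hat\Sigma_i+\hat\Sigma_j$, where $\hat\Sigma_i$ estimates the variance of $\hat\beta_i$. Write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|x\|_\Sigma:=(x^\top\Sigma^{-1}x)^{1/2}$. With $n_{\min}$ and $n_{\max}$ the extreme group sizes, set
\[
\Delta_{\min}:=\min_{k\ne\ell}\|\beta_k^*-\beta_\ell^*\|,\qquad
a_{n,T}:=\max_i\|\hat\beta_i-\beta^*_{g_i}\|,\qquad
\rho:=n_{\max}/n_{\min}.
\]
Limits are taken as $T\to\infty$. The dimension $p$ is fixed, while $n$, $G$, the groups and their coefficients may vary with $T$.

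\subsection{The clustering algorithm}

\noindent\textbf{Algorithm 1} (YGV).
\begin{enumerate}
\item Form the affinities $A_{ij}:=\exp(-\|\hat\beta_i-\hat\beta_j\|_{\hat\Sigma_{i,j}})$, with $A_{ii}=1$.
\item Let $d_i:=\sum_jA_{ij}$, $D:=\diag(d_1,\dots,d_n)$ and $L:=I-D^{-1/2}AD^{-1/2}$.
\item Let the columns of $Z\in\R^{n\times G}$ be orthonormal eigenvectors for the $G$ smallest eigenvalues of $L$. Rescale the rows of $Z$ to unit vectors $U_1,\dots,U_n$.
\item Find $c_1,\dots,c_G$ minimizing $\sum_i\min_k\|U_i-c_k\|^2$, and let $\hat g_i$ index a center nearest to $U_i$.
\end{enumerate}
As in the proofs of YGV, the minimum in the last step is global. Our results hold for every choice of eigenvectors and every way of breaking ties. Let $\err$ be the number of misclassified individuals, minimized over relabelings. Perfect classification means $\err=0$.

\subsection{Examples}

Let $z_{it}=(1,x_{it}^\top)^\top$, and let $\gamma_i$ consist of an unrestricted intercept followed by $\beta^*_{g_i}$.

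\begin{example}[Logistic regression]\label{ex:logit}
Here $\PP(Y_{it}=1\mid z_{it})=\Lambda(z_{it}^\top\gamma_i)$ with $\Lambda(u)=e^u/(1+e^u)$. We take $\hat\gamma_i$ to be the individual maximum likelihood estimator and $\hat\Sigma_i$ the slope block of the inverse observed information.
\end{example}

\begin{example}[Quantile regression]\label{ex:qr}
Here the conditional $\tau$-quantile of $Y_{it}$ is $z_{it}^\top\gamma_i$. We take $\hat\gamma_i$ to be the individual quantile regression estimator and $\hat\Sigma_i$ the slope block of the Hendricks--Koenker variance estimator with bandwidth $h_T$, as in Section 3.2.2 of YGV.
\end{example}

\section{Theoretical Analysis}

\subsection{Generic results on perfect classification}

We begin with a statement about steps 2--4 applied to an arbitrary symmetric matrix $A$ with entries in $(0,1]$. Define
\begin{equation}\label{eq:defs}
\begin{aligned}
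\alpha&:=\min_k\min_{i,j\in I_k}A_{ij}, &
\bar\alpha&:=\min_k\frac1{|I_k|^2}\sum_{i,j\in I_k}A_{ij},\\
B_{k\ell}&:=\max_{i\in I_k,\,j\in I_\ell}A_{ij},\qquad &
S&:=\max_k\sum_{\ell\ne k}|I_\ell|B_{k\ell}.
\end{aligned}
\end{equation}

\begin{theorem}\label{th:det}
(i) Classification is perfect whenever
\begin{equation}\label{eq:det}
S\le \frac{\alpha\,\bar\alpha\,n_{\min}}{100}.
\end{equation}
(ii) Take sequences of positive integers $N,n_2$ with $n_2\le2N$, and of numbers $\alpha,B,w\in(0,1]$ with $w\ge\alpha+(1-\alpha)/n_2$. Suppose that $\alpha\to0$ and $NB/(\alpha wn_2)\to\infty$. Then there are matrices with unit diagonal and two groups of sizes $2N$ and $n_2$, with smallest within-group affinity $\alpha$, with $\bar\alpha\in[w/2,w]$ and with $S=2NB$, for which eventually $\err>0$.
\end{theorem}

The lower bound on $w$ is just the smallest average affinity compatible with a unit diagonal. Part (ii) says that the algorithm can fail as soon as $S/(\alpha\bar\alpha n_{\min})$ diverges, however slowly.

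For a comparison, let $A_{1,\max}:=\max_{k\neq\ell}B_{k\ell}$. As $S\le nA_{1,\max}$ and $\bar\alpha\ge\alpha$, condition \eqref{eq:det} holds if
\[
\frac{A_{1,\max}}{\alpha^2}\le\frac1{100}\frac{n_{\min}}n,
\qquad\text{whereas YGV require}\qquad
\frac{A_{1,\max}}{\alpha^2}\le2^{-8.5}\frac{n_{\min}}n\sqrt{\frac{\alpha\,n_{\min}}{G\,n_{\max}^2}}
\]
in their Theorem 3.1. The square root is at most $n^{-1/2}$ because $Gn_{\max}\ge n$.

The asymptotic result uses the condition on the weight matrices introduced by YGV.

\begin{assumption}\label{as:cov}
There are $b_T\to\infty$, constants $0<m\le M<\infty$, and non-random symmetric matrices $\Sigma_{i,j}$, $1\le i,j\le n$, with eigenvalues in $[m,M]$, such that $\max_{i\ne j}\|b_T\hat\Sigma_{i,j}-\Sigma_{i,j}\|=o_\PP(1)$.
\end{assumption}

In the examples $b_T=T$. From now on we work with the rescaled quantities
\[
\mu_k:=b_T^{1/2}\beta_k^*,\qquad
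\xi_i:=b_T^{1/2}(\hat\beta_i-\beta^*_{g_i}),\qquad
s:=b_T^{1/2}\Delta_{\min},\qquad
a:=b_T^{1/2}a_{n,T}.
\]

\begin{theorem}\label{th:main}
Let
\[
s^\dagger:=2\Big(1+\sqrt{M/m}\Big)a+\sqrt M\log\rho .
\]
(i) Let Assumption \ref{as:cov} hold. If $s\to\infty$ and $\PP(s\ge(1+\eta)s^\dagger)\to1$ for some fixed $\eta>0$, then $\PP(\err=0)\to1$.

\noindent(ii) Fix $p$ and $m\le M$, and consider two groups of sizes $2N\ge n_2$. For any non-random sequences $a\to\infty$ and $s>0$ with $s^\dagger-s\to\infty$, there are estimates with these values of $a$ and $s$, and weight matrices satisfying Assumption \ref{as:cov}, for which eventually $\err>0$.
\end{theorem}

The hypotheses of Theorem 3.2 in YGV imply $s\to\infty$ and $s^\dagger=o_\PP(s)$, so part (i) contains that theorem. Like it, part (i) allows any dependence across individuals and time. When $m=M$ and $\log\rho=o(s)$, the condition reduces to $\Delta_{\min}\ge(4+\eta)a_{n,T}$ for some $\eta>0$. If $m<M$, the example in part (ii) uses the full freedom of Assumption \ref{as:cov}, and its weights need not be of the form $\Sigma_i+\Sigma_j$.

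\begin{remark}
YGV bound the Frobenius distance to an ideal embedding by the Davis--Kahan theorem. We work row by row with the eigenvector equation, and show that the image of group $k$ has radius of order $(n_{\min}/|I_k|)^{1/2}S/(\alpha\bar\alpha n_{\min})$. Larger groups are thus embedded more tightly, by exactly the factor that keeps $k$-means from splitting them. Several ingredients are standard. Step 1 of the proof is the easy half of the higher-order Cheeger inequality (Lee, Oveis Gharan and Trevisan, 2014). Step 2 is in the spirit of the structure theorem of Peng et al.\ (2017). Step 3 uses a maximum principle of Doeblin type. Step 5 extends eigenvectors to further points through the eigenvector equation, as in von Luxburg, Belkin and Bousquet (2008).
\end{remark}

\subsection{Misclassification with approximately Gaussian estimates}

Theorem \ref{th:main} uses nothing about the errors except their maximum. More can be said under the following condition.

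\begin{assumption}\label{as:gauss}
Possibly on an extended probability space, there are independent $\zeta_i\sim N(0,\Sigma_i)$ with $\max_i\|\xi_i-\zeta_i\|=o_\PP(s)$. The $\Sigma_i$ are non-random and have eigenvalues in a fixed interval $[m_0,M_0]\subset(0,\infty)$.
\end{assumption}

No relation between $\Sigma_i$ and $\Sigma_{i,j}$ is imposed, so diagonal or otherwise misspecified weights are covered. For $x\in\R^p$ put
\[
\delta_{ik}(x):=-\log\Big(\frac1{|I_k|}\sum_{j\in I_k}e^{-\|x-\mu_k\|_{\Sigma_{i,j}}}\Big).
\]
The proof of the next theorem shows that, up to a margin $o(s)$, Algorithm 1 sends an individual $i$ located at $x$ to the group that minimizes $\delta_{ik}(x)$. Accordingly, let
\[
\Gamma_i(z):=\min_{\ell\ne g_i}\delta_{i\ell}(\mu_{g_i}+z)-\delta_{ig_i}(\mu_{g_i}+z),
\]
and for $|\eta|<M^{-1/2}$ define the non-random quantities
\[
R_i(\eta):=\min\{\|z\|_{\Sigma_i}:\Gamma_i(z)\le\eta s\},\qquad
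E(\eta):=\sum_{i=1}^ne^{-R_i(\eta)^2/2}.
\]
Thus $R_i(0)$ is the distance from the true center to the decision boundary, measured in standard deviations of individual $i$.

\begin{theorem}\label{th:gauss}
Let Assumptions \ref{as:cov} and \ref{as:gauss} hold. Suppose that $s\to\infty$, $\log G=o(s^2)$, and $\sqrt M\log\rho\le(1-\eta_0)s$ for a fixed $\eta_0>0$. Then for every fixed $\eta\in(0,M^{-1/2})$,
\[
\PP\Big(\lfloor E(-\eta)\rfloor\le\err\le E(\eta)\Big)\to1 .
\]
\end{theorem}

In particular, $E(\eta)<1$ is sufficient for perfect classification and $E(-\eta)<1$ is necessary. We do not claim that the two bounds have the same exponent as $\eta\downarrow0$ for every configuration of covariances. They do in the following case, which arises for scalar coefficients and for panels of unequal length with a common design.

\begin{corollary}\label{cor:prop}
In the setting of Theorem \ref{th:gauss}, let $\Sigma_i=\sigma_i^2\Sigma$ for a fixed $\Sigma$, and let $\Sigma_{i,j}=\Sigma_i+\Sigma_j$. Suppose that in each group a fraction of the members bounded away from zero attains $\bar\sigma_k:=\max_{i\in I_k}\sigma_i$. Define
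\[
R_*:=\min_{k\ne\ell}\frac{\|\mu_k-\mu_\ell\|_\Sigma}{\bar\sigma_k+\sqrt{(\bar\sigma_k^2+\bar\sigma_\ell^2)/2}},
\]
and fix $\eta>0$. If $R_*^2\ge(2+\eta)\log n$, then $\PP(\err=0)\to1$. If $R_*^2\le(2-\eta)\log n$, then $\PP(\err=0)\to0$ and
\[
\err/n=\exp\{-(1+o_\PP(1))R_*^2/2\}.
\]
\end{corollary}

The restriction on $\rho$ in Theorems \ref{th:main} and \ref{th:gauss} cannot be relaxed, even in the simplest Gaussian model.

\begin{theorem}\label{th:imb}
Let $G=2$, let the $\xi_i$ be i.i.d.\ $N(0,\sigma^2I)$, and let $b_T\hat\Sigma_{i,j}=2\sigma^2I$, so that $m=M=2\sigma^2$. If $\sqrt M\log\rho-s\to\infty$, then $\PP(\err\ge cn)\to1$ for a constant $c>0$ depending only on $p$.
\end{theorem}

In this model, Corollary \ref{cor:prop} gives perfect classification when
\[
s/\sigma\ge(1+\eta)\max\big\{\sqrt{8\log n},\ \sqrt2\log\rho\big\},
\]
and neither constant can be lowered. The first term is the usual limit for Gaussian mixtures, and the second is specific to the algorithm. If $\rho$ is a power of $n$, the order $\log n$ in \eqref{eq:old} is therefore necessary. The algorithm then passes directly from misclassifying a positive fraction of the sample to making no mistake.

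\begin{remark}\label{rem:loss}
Pairwise weighting can be very inefficient when the covariances are not proportional. Take $p=2$, two groups of equal size, $\mu_2-\mu_1=(r,2r)^\top$ with $r\to\infty$, and $\Sigma_{i,j}=\Sigma_i+\Sigma_j$. Fix $\kappa\in(0,1)$. In each group let half of the $\Sigma_i$ equal $\diag(\kappa,1)$ and the other half $\diag(1,\kappa)$. For $i\in I_1$ of the first type and $z=(0,2r)^\top$,
\[
\delta_{i1}(\mu_1+z)\ge\sqrt2\,r,\qquad \delta_{i2}(\mu_1+z)\le r+\log2 .
\]
As $s=\sqrt5\,r$, eventually $R_i(-0.1)\le2r$ and $E(-0.1)\ge ne^{-2r^2}/4$. So Algorithm 1 fails if $r^2\le(1/2-\eta)\log n$. On the other hand $\|\mu_2-\mu_1\|^2_{\Sigma_i}\ge r^2/\kappa$ for all $i$, so the procedure below succeeds once $r^2\ge(8+\eta)\kappa\log n$. The ratio of the two requirements is unbounded as $\kappa\to0$.
\end{remark}

The remedy is one application of the individual-specific rule from Section 2.1 of YGV, following the refinement idea of Lu and Zhou (2016) and Chen and Zhang (2021). Let $\tilde\beta_k$ be the coordinatewise median of $\{\hat\beta_i:\hat g_i=k\}$, and let $\tilde g_i$ minimize $\|\hat\beta_i-\tilde\beta_k\|_{\hat\Sigma_i}$ over $k$.

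\begin{corollary}\label{cor:refine}
In the setting of Theorem \ref{th:gauss}, assume $\max_i\|b_T\hat\Sigma_i-\Sigma_i\|=o_\PP(1)$, and put $s_i:=\min_{\ell\ne g_i}\|\mu_\ell-\mu_{g_i}\|_{\Sigma_i}$. For every fixed $\eta\in(0,1)$, with probability tending to one the labels $\tilde g_i$ contain at most $\sum_i\exp\{-(1-\eta)s_i^2/8\}$ mistakes.
\end{corollary}

The exponent $s_i^2/8$ is that of the infeasible rule which uses the true centers and the true $\Sigma_i$.

\subsection{Verification of the conditions in the examples}

\begin{assumption}\label{as:ex}
The data are i.i.d.\ over $t$ and independent over $i$, with $n\to\infty$ and $\log n=o(T)$. The following bounds hold uniformly in $i$ and $T$. The $z_{it}$ are bounded, and the eigenvalues of $\E[z_{it}z_{it}^\top]$ are bounded away from zero. In Example \ref{ex:logit}, the $\gamma_i$ are bounded. In Example \ref{ex:qr}, the conditional density of $Y_{it}$ and its derivative are bounded. For all levels in a neighbourhood of $\tau$, the conditional quantile is linear and the density at that quantile is bounded away from zero. Finally, $h_T\to0$ and $\log(nT)=o(Th_T^2)$.
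\end{assumption}

\begin{theorem}\label{th:ex}
Under Assumption \ref{as:ex}, let $b_T=T$ and let $\Sigma_i$ be the asymptotic variance of $\xi_i$. The following hold in both examples.

\noindent(i) Assumption \ref{as:cov} is satisfied with $\Sigma_{i,j}=\Sigma_i+\Sigma_j$. For any number of groups, $\PP(\err=0)\to1$ if $\sqrt{\log n}+\log\rho=o(\sqrt T\Delta_{\min})$.

\noindent(ii) Assumption \ref{as:gauss} is satisfied if $\liminf T\Delta_{\min}^2/\log n>0$.
\end{theorem}

Part (ii) covers the range in which the threshold of Corollary \ref{cor:prop} lies. Part (i) uses only Assumption \ref{as:cov} and the rate $a_{n,T}=O_\PP(\sqrt{(\log n)/T})$. It therefore extends to the $\beta$-mixing panels for which YGV establish these two properties in their Theorems 3.4 and 3.6.

\section{Conclusion}

We have determined the separation that variance-weighted spectral clustering needs under the high-level assumptions of YGV. It depends on the largest estimation error and on the imbalance between groups, and not otherwise on $n$ or $G$. For approximately Gaussian estimates the algorithm behaves like an explicit classification rule, whose error can be computed and, where it falls short of the oracle, repaired by one reassignment.

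We have treated $G$ as known and $p$ as fixed. The consistency of the eigen-gap rule that YGV propose for choosing $G$ is not addressed here. It would also be useful to verify Assumption \ref{as:gauss} under serial dependence.

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Boedihardjo, M., S. Deng and T. Strohmer (2021). A performance guarantee for spectral clustering. \emph{SIAM J. Math. Data Sci.} 3. arXiv:2007.05627.

Bonhomme, S. and E. Manresa (2015). Grouped patterns of heterogeneity in panel data. \emph{Econometrica} 83.

Chao, S.-K., S. Volgushev and G. Cheng (2017). Quantile processes for semi and nonparametric regression. \emph{Electron. J. Stat.} 11.

Chen, X. and Y. Yang (2021). Cutoff for exact recovery of Gaussian mixture models. \emph{IEEE Trans. Inform. Theory} 67.

Chen, X. and A. Y. Zhang (2021). Optimal clustering in anisotropic Gaussian mixture models. arXiv:2101.05402.

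Lee, J. R., S. Oveis Gharan and L. Trevisan (2014). Multiway spectral partitioning and higher-order Cheeger inequalities. \emph{J. ACM} 61.

Lin, C.-C. and S. Ng (2012). Estimation of panel data models with parameter heterogeneity when group membership is unknown. \emph{J. Econometric Methods} 1.

Lin, Z., G. Pan, Z. Zhang and Y. Zhou (2026). Multi-kernel spectral clustering: entrywise eigenvector perturbation bounds and exact recovery. arXiv:2608.08704.

Ling, S. and T. Strohmer (2020). Certifying global optimality of graph cuts via semidefinite relaxation: a performance guarantee for spectral clustering. \emph{Found. Comput. Math.} 20.

L\"offler, M., A. Y. Zhang and H. H. Zhou (2021). Optimality of spectral clustering in the Gaussian mixture model. \emph{Ann. Statist.} 49.

Lu, Y. and H. H. Zhou (2016). Statistical and computational guarantees of Lloyd's algorithm and its variants. arXiv:1612.02099.

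Ng, A., M. Jordan and Y. Weiss (2002). On spectral clustering: analysis and an algorithm. \emph{Adv. Neural Inf. Process. Syst.} 14.

Peng, R., H. Sun and L. Zanetti (2017). Partitioning well-clustered graphs: spectral clustering works! \emph{SIAM J. Comput.} 46.

Qian, J. and V. Saligrama (2013). Spectral clustering with imbalanced data. arXiv:1309.2303.

Qing, H. (2026). Individual-heterogeneous sub-Gaussian mixture models. arXiv:2604.05337.

Schiebinger, G., M. J. Wainwright and B. Yu (2015). The geometry of kernelized spectral clustering. \emph{Ann. Statist.} 43.

Su, L., Z. Shi and P. C. B. Phillips (2016). Identifying latent structures in panel data. \emph{Econometrica} 84.

von Luxburg, U., M. Belkin and O. Bousquet (2008). Consistency of spectral clustering. \emph{Ann. Statist.} 36.

Wang, W. and L. Su (2021). Identifying latent group structures in nonlinear panels. \emph{J. Econometrics} 220.

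Yu, L., J. Gu and S. Volgushev (2022). Spectral clustering with variance information for group structure estimation in panel data. arXiv:2201.01793, revised version.

Zaitsev, A. Yu. (1987). On the Gaussian approximation of convolutions under multidimensional analogues of S. N. Bernstein's inequality conditions. \emph{Probab. Theory Related Fields} 74.

Zhang, L., B. Wang, W. Zhou and H. Zou (2026). On the consistency of spectral clustering under generalized Gaussian mixture models. arXiv:2610.33944.

\endgroup

\newpage
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

\section{Proofs}

\subsection{Notation}

The letters $c$ and $C$ denote positive constants that may change from line to line and do not depend on $T$ or on the indices $i,j,k,\ell$. Let $F_i\in\R^G$ be the $i$-th row of $D^{-1/2}Z$, written as a column. Let $\Theta$ be the diagonal matrix of the $G$ smallest eigenvalues of $L$, and let $\theta:=\|\Theta\|$. Since $A$ has positive entries, the kernel of $L$ is spanned by $D^{1/2}\mathbf 1$. Hence $F_i\ne0$ and $U_i=F_i/\|F_i\|$. The eigenvector equation reads
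\begin{equation}\label{eq:eig}
\sum_jA_{ij}(F_i-F_j)=d_i\Theta F_i,\qquad\text{equivalently}\qquad d_i(I-\Theta)F_i=\sum_jA_{ij}F_j .
\end{equation}
Orthonormality of the columns of $Z$ gives, for all real $w_1,\dots,w_n$,
\begin{equation}\label{eq:orth}
\sum_id_iF_iF_i^\top=I,\qquad \Big\|\sum_jw_jF_j\Big\|^2\le\sum_j\frac{w_j^2}{d_j}.
\end{equation}
We write $\mathcal E(f):=f^\top(D-A)f=\frac12\sum_{i,j}A_{ij}(f_i-f_j)^2$.

When $G=2$, let $\lambda$ be the second smallest eigenvalue of $L$. Up to a reflection,
\begin{equation}\label{eq:two}
U_i=\frac{(1,f_i)^\top}{\sqrt{1+f_i^2}},\quad\text{where}\quad Af=(1-\lambda)Df,\quad\sum_id_if_i=0,\quad\sum_id_if_i^2=\sum_id_i .
\end{equation}

Finally, the $\mu_k$ are $s$-separated. By comparing volumes, a ball of radius $rs$ contains at most $(2r+1)^p$ of them. Summing over shells gives, for $s\ge1$, $x\in\R^p$, $u>0$ and an integer $K\ge1$,
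\begin{equation}\label{eq:pack}
\sum_{k:\,\|x-\mu_k\|\ge Ks}e^{-u\|x-\mu_k\|}\le\sum_{r\ge K}(2r+3)^pe^{-urs}\le Ce^{-uKs},
\end{equation}
where $C$ depends only on $p$, $K$ and a lower bound for $u$.

\subsection{Proof of the generic results (Theorems \ref{th:det} and \ref{th:main})}

We prove a more general statement which allows for a set of exceptional individuals. Let $J_0,J_1,\dots,J_G$ partition $\{1,\dots,n\}$, where only $J_0$ may be empty. The indices $k,\ell$ always range over $1,\dots,G$. Define $\alpha,\bar\alpha,B_{k\ell},S$ by \eqref{eq:defs} with $J_k$ in place of $I_k$, and put
\begin{gather*}
N_k:=|J_k|,\qquad N_*:=\min_kN_k,\qquad v_k:=\sum_{i\in J_k}d_i,\qquad y_{ik}:=\frac1{\sqrt{v_k}}\sum_{j\in J_k}A_{ij},\\
\chi:=\sum_{j\in J_0}\frac1{d_j},\qquad S':=S+n\sqrt\chi,\qquad \eps:=\frac{S'}{\alpha\bar\alpha N_*}.
\end{gather*}

\begin{proposition}\label{pr:master}
Let $\eps\le1/100$. Then $|J_0|\le\eps^2N_*$, and the output can be labeled so that $\hat g_i=k$ for all $k$ and all $i\in J_k$. Moreover, for an absolute constant $C$ and every $i\in\{1,\dots,n\}$,
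\begin{equation}\label{eq:vote}
y_{i\hat g_i}\ge\max_ky_{ik}-C\Big(\eps\sum_ky_{ik}+\sqrt\chi\Big).
\end{equation}
\end{proposition}

The proof has five steps. Step 1 bounds $\theta$. Step 2 shows that the rescaled group means of the $F_i$ are almost orthonormal. Step 3 bounds the distance of each row from its group mean. Step 4 analyzes $k$-means, and Step 5 proves \eqref{eq:vote}.

We first record some consequences of the definitions. We have $\sqrt\chi\le\eps\alpha N_*/n\le\eps\alpha/G$. Since $d_j\le n$, this gives $|J_0|\le n\chi\le\min\{n\sqrt\chi,\eps^2N_*\}$. Hence for $i\in J_k$,
\begin{equation}\label{eq:deg}
\sum_{j\notin J_k}A_{ij}\le S'\le\eps N_*,\qquad \alpha N_k\le d_i\le1.01N_k,\qquad \bar\alpha N_k^2\le v_k\le1.01N_k^2 .
\end{equation}

\medskip\noindent\textbf{Step 1:} \emph{The $G$ smallest eigenvalues.}

\begin{lemma}\label{le:1}
We have $\theta\le2\eps\alpha$.
\end{lemma}
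\begin{proof}
Let $f$ equal $\phi_k$ on $J_k$ and zero on $J_0$. Use $(f_i-f_j)^2\le2f_i^2+2f_j^2$ for pairs in different sets. By \eqref{eq:deg},
\[
\mathcal E(f)\le2S'\sum_kN_k\phi_k^2,\qquad f^\top Df\ge\bar\alpha N_*\sum_kN_k\phi_k^2 .
\]
These $f$ form a space of dimension $G$, so the claim follows from the Courant--Fischer theorem.
\end{proof}

\noindent\textbf{Step 2:} \emph{The group means.} Let $\bar F_k:=v_k^{-1}\sum_{i\in J_k}d_iF_i$ and $H_k:=\sqrt{v_k}\bar F_k$, and let $H$ be the $G\times G$ matrix with columns $H_k$.

\begin{lemma}\label{le:2}
The eigenvalues of $H^\top H$ lie in $[1-3\eps,1]$. Moreover, for $i\in J_k$,
\begin{equation}\label{eq:cross}
\Big\|\sum_{\ell\ne k}\sum_{j\in J_\ell}A_{ij}F_j\Big\|\le\frac{1.2\,S}{\sqrt{\bar\alpha N_kN_*}} .
\end{equation}
\end{lemma}
\begin{proof}
Fix a unit vector $u$. Let $f_i:=u^\top F_i$, and let $\phi_k$ be the unweighted mean of $f$ on $J_k$. Then $\sum_id_if_i^2=1$ and $\mathcal E(f)=u^\top\Theta u\le\theta$. Therefore
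\begin{equation}\label{eq:poinc}
\sum_kN_k\sum_{i\in J_k}(f_i-\phi_k)^2=\frac12\sum_k\sum_{i,j\in J_k}(f_i-f_j)^2\le\frac\theta\alpha\le2\eps ,
\end{equation}
and so $\sum_k\sum_{i\in J_k}d_i(f_i-\phi_k)^2\le2.02\eps$. By \eqref{eq:eig}, \eqref{eq:orth} and \eqref{eq:deg}, every $j$ satisfies $(1-\theta)^2d_j^2\|F_j\|^2\le\sum_i1/d_i\le G/\alpha+\chi$. Thus
\[
\sum_{j\in J_0}d_j\|F_j\|^2\le\frac{\chi(G/\alpha+\chi)}{(1-\theta)^2}\le3\eps^2 .
\]
Now decompose
\[
1=\sum_k(u^\top H_k)^2+\sum_k\sum_{i\in J_k}d_i(f_i-u^\top\bar F_k)^2+\sum_{j\in J_0}d_jf_j^2 .
\]
The weighted mean minimizes the weighted sum of squares, so the middle term is at most $2.02\eps$. Hence $u^\top HH^\top u\in[1-3\eps,1]$. As $H$ is square, the first claim follows.

By the triangle inequality, $\sum_kv_k\phi_k^2\le(1+\sqrt{2.02\eps})^2\le1.31$. With \eqref{eq:poinc} and \eqref{eq:deg} this yields
\[
\sum_\ell N_\ell\sum_{j\in J_\ell}f_j^2\le2\eps+\sum_\ell N_\ell^2\phi_\ell^2\le\frac{1.44}{\bar\alpha}.
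\]
The Cauchy--Schwarz inequality now gives $|\sum_{\ell\ne k}\sum_{j\in J_\ell}A_{ij}f_j|^2\le1.44\sum_{\ell\ne k}B_{k\ell}^2/\bar\alpha$. The definition of $S$, applied to group $\ell$, shows $B_{k\ell}\le S/N_k$. Applied to group $k$, it shows $\sum_{\ell\ne k}B_{k\ell}\le S/N_*$. Thus $\sum_{\ell\ne k}B_{k\ell}^2\le S^2/(N_kN_*)$, and taking the supremum over $u$ proves \eqref{eq:cross}.
\end{proof}

\noindent\textbf{Step 3:} \emph{A row-wise bound.}

\begin{lemma}\label{le:3}
For each $k$, we have $r_k:=\max_{i\in J_k}\|\sqrt{v_k}F_i-H_k\|\le10\,\eps\sqrt{N_*/N_k}$.
\end{lemma}
\begin{proof}
For $i\in J_k$ let
\[
P_i:=\sum_{j\in J_k}A_{ij}(F_i-F_j),\qquad Q_i:=\sum_{j\notin J_k}A_{ij}(F_i-F_j),\qquad q:=\max_{i\in J_k}\|Q_i\| .
\]
By \eqref{eq:eig}, $P_i+Q_i=d_i\Theta F_i$. By symmetry of $A$, the $P_i$ sum to zero over $J_k$. Hence $v_k\Theta\bar F_k=\sum_{i\in J_k}Q_i$ and $\|\Theta\bar F_k\|\le N_kq/v_k$. Writing $P_i=d_i\Theta(F_i-\bar F_k)+d_i\Theta\bar F_k-Q_i$ and using \eqref{eq:deg}, we get
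\[
\|P_i\|\le1.01\Big(\frac{N_k\theta r_k}{\sqrt{v_k}}+\frac{2N_k^2q}{v_k}\Big).
\]
For a unit vector $u$, let $i^+$ and $i^-$ maximize and minimize $f_i=u^\top F_i$ over $J_k$. Then
\[
u^\top(P_{i^+}-P_{i^-})\ge\alpha\sum_{j\in J_k}\{(f_{i^+}-f_j)+(f_j-f_{i^-})\}=\alpha N_k(f_{i^+}-f_{i^-}).
\]
So $\{F_i:i\in J_k\}$ has diameter at most $2\max_i\|P_i\|/(\alpha N_k)$, and $\bar F_k$ lies in its convex hull. With Lemma \ref{le:1} and $v_k\ge\bar\alpha N_k^2$ we obtain
\begin{equation}\label{eq:rk}
r_k\le4.04\,\eps r_k+\frac{4.04\,q}{\alpha\sqrt{\bar\alpha}} .
\end{equation}
To bound $q$, note that $\|F_i\|\le(1+r_k)/\sqrt{v_k}$ on $J_k$, and that $\|\sum_{j\in J_0}A_{ij}F_j\|\le\sqrt\chi$ by \eqref{eq:orth}. Together with \eqref{eq:deg} and \eqref{eq:cross},
\[
q\le\frac{(1+r_k)S'}{\sqrt{\bar\alpha}N_k}+\frac{1.2\,S}{\sqrt{\bar\alpha N_kN_*}}+\sqrt\chi
\le\frac{(2.2+r_k)S'}{\sqrt{\bar\alpha N_kN_*}}
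=(2.2+r_k)\,\eps\alpha\sqrt{\bar\alpha}\sqrt{N_*/N_k}.
\]
Inserting this in \eqref{eq:rk} gives $(1-8.08\eps)r_k\le8.89\,\eps\sqrt{N_*/N_k}$, which implies the claim.
\end{proof}

\noindent\textbf{Step 4:} \emph{The $k$-means step.}

\begin{lemma}\label{le:4}
Optimal centers can be labeled so that $\|c_k-H_k\|\le15\eps$, and so that $c_k$ is the unique nearest center to $U_i$ for every $i\in J_k$.
\end{lemma}
\begin{proof}
Let $u_k:=H_k/\|H_k\|$. By Lemma \ref{le:2}, $\|u_k-H_k\|\le2\eps$ and $\|u_k-u_\ell\|\ge\sqrt{2(1-3\eps)}>1.39$ for $k\ne\ell$. Non-zero vectors satisfy $\|x/\|x\|-y/\|y\|\|\le\|x-y\|/\sqrt{\|x\|\|y\|}$. So Lemma \ref{le:3} gives
\[
\|U_i-u_k\|\le11\eps\sqrt{N_*/N_k}\le0.11,\qquad i\in J_k .
\]
Let $\bar U_k$ be the mean of the $U_i$ over $J_k$. Then $W_k:=\sum_{i\in J_k}\|U_i-\bar U_k\|^2\le0.0121N_*$. Put $X_k:=\sum_{i\in J_k}\min_\ell\|U_i-c_\ell\|^2-W_k$. Comparing the optimal centers with $\bar U_1,\dots,\bar U_G$ shows that
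\begin{equation}\label{eq:excess}
\sum_kX_k\le4|J_0|\le4\eps^2N_* .
\end{equation}
The closed balls of radius $0.69$ around the $u_k$ are disjoint. Counting centers with multiplicity, the $k$-th ball is of one of four types.
\begin{itemize}
\item[(a)] It contains no center. Then $X_k\ge(0.58^2-0.0121)N_*\ge0.32N_*$.
\item[(b)] It contains one center, farther than $0.47$ from $u_k$. Then $X_k\ge(0.36^2-0.0121)N_*\ge0.11N_*$.
\item[(c)] It contains one center $c$, within $0.47$ of $u_k$. Each $U_i$ with $i\in J_k$ is within $0.58$ of $c$ and farther than $0.58$ from all other centers. Then $X_k=N_k\|c-\bar U_k\|^2\ge0$.
\item[(d)] It contains several centers. Then $X_k\ge-0.0121N_*$.
\end{itemize}
There are $G$ balls and $G$ centers, so type (a) occurs at least as often as type (d). If any ball were not of type (c), we would therefore have $\sum_kX_k\ge0.11N_*$, contradicting \eqref{eq:excess}. Let $c_k$ be the center in the $k$-th ball. Then \eqref{eq:excess} gives $\|c_k-\bar U_k\|\le2\eps$, and hence $\|c_k-H_k\|\le(2+11+2)\eps$.
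\end{proof}

\noindent\textbf{Step 5:} \emph{Completing the proof of Proposition \ref{pr:master}.}
Only \eqref{eq:vote} remains. Fix $i$, and let $y:=(y_{i1},\dots,y_{iG})^\top$ and $e:=\eps\sum_ky_{ik}+\sqrt\chi$. By \eqref{eq:eig}, Lemma \ref{le:3} and \eqref{eq:orth},
\[
\|d_i(I-\Theta)F_i-Hy\|\le10e .
\]
Since $\theta\le2\eps$ and $\|H^\top H-I\|\le3\eps$, it follows that $\eps\|d_iF_i\|\le Ce$ and $\|H^\top d_iF_i-y\|\le Ce$. For any $k$ we have $\|U_i-c_{\hat g_i}\|\le\|U_i-c_k\|$. Expanding the squares and using Lemmas \ref{le:2} and \ref{le:4} gives $H_{\hat g_i}^\top U_i\ge H_k^\top U_i-C\eps$. Multiplying by $\|d_iF_i\|$ yields $y_{i\hat g_i}\ge y_{ik}-Ce$. \hfill$\Box$

\medskip
Both converse statements rest on the following example.

\begin{lemma}\label{le:three}
Let $I_1=K_1\cup K_2$ with $|K_1|=|K_2|=N$, and let $I_2=K_3$ with $|K_3|=n_2\le2N$. Let $A$ have unit diagonal. Let its other entries equal $1$ within $K_1$ and within $K_2$, and $w_0\in(0,1]$ within $K_3$. Let them equal $\alpha$ between $K_1$ and $K_2$, $B$ between $K_2$ and $K_3$, and $B'$ between $K_1$ and $K_3$, where $\alpha,B,B'\in(0,1]$. Put $w:=w_0+(1-w_0)/n_2$. If
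\[
\alpha\to0,\qquad B'/B\to0,\qquad NB/(\alpha wn_2)\to\infty,
\]
then eventually $\err>0$.
\end{lemma}
\begin{proof}
Use the notation \eqref{eq:two}. Degrees on $K_1\cup K_2$ are at least $N$, the degree on $K_3$ is $d=n_2w+N(B+B')$, and $\sum_id_i\le16N^2$. The indicator of $K_1$, centered with respect to the degrees, is a test vector for $\lambda$. It gives
\[
\lambda\le N(N\alpha+n_2B')\cdot\frac2{N^2}\le2\alpha+4B'\to0,
\]
and hence
\begin{equation}\label{eq:small}
\frac{\lambda d}{NB}\le\frac{2\alpha wn_2}{NB}+\frac{8B'}B+2\lambda\to0 .
\end{equation}
Subtract the eigenvector equations of two members $i\ne j$ of one block. In $K_1$ or $K_2$ we get $(1-\lambda)d_i(f_i-f_j)=0$. In $K_3$ we get $\{(1-\lambda)d-(1-w_0)\}(f_i-f_j)=0$, and $(1-\lambda)d\ge1+NB-\lambda d>1$ eventually. So $f$ takes constant values $\phi_1,\phi_2,\phi_3$ on the three blocks. The normalization gives $|\phi_1|,|\phi_2|\le4$. The equation on $K_3$ is
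\[
(\phi_3-\phi_2)+\frac{B'}B(\phi_3-\phi_1)=\frac{\lambda d}{NB}\phi_3 ,
\]
so $\phi_3-\phi_2\to0$ by \eqref{eq:small}. A variable with variance one has range at least two, so $|\phi_1-\phi_2|\ge2-o(1)$. By \eqref{eq:two}, the true partition has $k$-means cost at least $cN$. The partition $\{K_1,K_2\cup K_3\}$ has cost $o(n_2)=o(N)$. Thus the true partition is not optimal.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:det}]
For (i), apply Proposition \ref{pr:master} with $J_k=I_k$ and $J_0=\emptyset$. For (ii), apply Lemma \ref{le:three} with $B'=\alpha B$ and with $w_0\in[\alpha,1]$ chosen to produce the given $w$. In this example $S=2NB$ and $\bar\alpha=\min\{w,(1+\alpha)/2\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
(i) There are non-random $m'\to m$ and $M'\to M$ such that, with probability tending to one, all $b_T\hat\Sigma_{i,j}$ have eigenvalues in $[m',M']$ and $s\ge(1+\eta)s^\dagger$. We work on this event, where $a\le s/4$. By the triangle inequality and \eqref{eq:pack},
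\begin{equation}\label{eq:geom}
\alpha\ge e^{-2a/\sqrt{m'}},\qquad S\le Cn_{\max}\,e^{-(s-2a)/\sqrt{M'}} .
\end{equation}
The ball of radius $a$ can be split into at most $(1+2a)^p$ cells of diameter at most $2$. By the Cauchy--Schwarz inequality, at least $|I_k|^2(1+2a)^{-p}$ ordered pairs $i,j\in I_k$ have $\xi_i$ and $\xi_j$ in the same cell. Therefore $\bar\alpha\ge e^{-2/\sqrt{m'}}(1+2a)^{-p}=e^{-o(s)}$. Altogether,
\[
\log\frac S{\alpha\bar\alpha n_{\min}}\le\log\rho+\frac{2a}{\sqrt m}-\frac{s-2a}{\sqrt M}+o(s)=\frac{s^\dagger-s}{\sqrt M}+o(s)\to-\infty,
\]
and Theorem \ref{th:det}(i) applies.

(ii) Work on the first coordinate axis, with $\mu_1=0$ and $\mu_2=s$. Place the rescaled estimates $b_T^{1/2}\hat\beta_i$ at $-a$ on $K_1$, at $a$ on $K_2$, and at $\max\{s-a,a\}$ on $K_3$. The largest rescaled error is $a$. Let $b_T\hat\Sigma_{i,j}$ be $mI$ within groups and $MI$ between groups. This is the matrix of Lemma \ref{le:three} with $w=1$ and
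\[
\alpha=e^{-2a/\sqrt m},\qquad B=e^{-(s-2a)_+/\sqrt M},\qquad B'=Be^{-2a/\sqrt M}.
\]
The lemma applies because $\log\{2NB/(\alpha n_2)\}\ge\min\{(s^\dagger-s)/\sqrt M,\,2a/\sqrt m\}\to\infty$.
\end{proof}

\subsection{Proofs for approximately Gaussian estimates}

\subsubsection{Proof of Theorem \ref{th:gauss}}

All $o(\cdot)$ terms below are bounded by non-random sequences, uniformly in the indices. We use repeatedly that $\delta_{ik}$ is $m^{-1/2}$-Lipschitz and satisfies
\begin{equation}\label{eq:delta}
\|x-\mu_k\|/\sqrt M\le\delta_{ik}(x)\le\|x-\mu_k\|/\sqrt m .
\end{equation}

\noindent\textbf{Step 1:} \emph{Choice of the sets $J_k$.}
By the assumptions there is a non-random $t=o(s)$ with $s+\log G=o(t^2)$ and $\PP(\max_i\|\xi_i-\zeta_i\|>t)\to0$. Let
\[
J_0:=\{i:\|\zeta_i\|>t\},\qquad J_k:=I_k\setminus J_0,\qquad W:=\sum_k\frac1{|I_k|}\sum_{j\in I_k\cap J_0}e^{5\|\zeta_j\|/\sqrt m}.
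\]
The expectation of $\exp\{5\|\zeta_j\|/\sqrt m+\|\zeta_j\|^2/(4M_0)\}$ is bounded, so $\E W\le CGe^{-t^2/(4M_0)}$. Hence there is an event $\Omega$ with $\PP(\Omega)\to1$ on which
\[
W\le e^{-t^2/(8M_0)},\qquad\max_i\|\xi_i-\zeta_i\|\le t,\qquad\max_{i\ne j}\|b_T\hat\Sigma_{i,j}-\Sigma_{i,j}\|=o(1).
\]
We work on $\Omega$ in Steps 1 and 2. There
\begin{equation}\label{eq:W}
G\sqrt W\,e^{Cs}\to0\quad\text{for every fixed }C .
\end{equation}
Since $|I_k\cap J_0|\le W|I_k|$, eventually $N_k\ge|I_k|/2$. For $j\in I_k\cap J_0$ and $i\in J_k$ we have $\|\xi_i-\xi_j\|\le4\|\zeta_j\|$. Hence $d_j\ge\frac12|I_k|e^{-5\|\zeta_j\|/\sqrt m}$, and so $\chi\le2W$. Outside $J_0$ we have $\|\xi_i\|\le2t$, so \eqref{eq:geom} holds for the sets $J_k$ with $2t$ in place of $a$. In particular $\bar\alpha\ge\alpha\ge e^{-o(s)}$. Using $n\le G\rho n_{\min}$, we find
\[
\eps\le e^{o(s)}\rho\,\big(e^{-s/\sqrt M}+G\sqrt W\big)\to0 .
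\]
Thus Proposition \ref{pr:master} applies. Its labeling makes at most $|J_0|<N_*$ mistakes, and any other labeling makes at least $N_*$. Therefore $\err=\#\{i:\hat g_i\ne g_i\}$.

\medskip\noindent\textbf{Step 2:} \emph{The classification rule.}
Let $K:=\sqrt{8M_0/m_0}$. Consider any $i$ with $\|\zeta_i\|\le Ks$, and put $x_i:=\mu_{g_i}+\zeta_i$. By \eqref{eq:deg}, $\sqrt{v_k}=|I_k|e^{o(s)}$. For all $j\in J_k$, including $j=i$,
\begin{equation}\label{eq:logA}
-\log A_{ij}=(1+o(1))\|x_i-\mu_k\|_{\Sigma_{i,j}}+o(s).
\end{equation}
Consequently,
\[
y_{ig_i}\ge e^{-Ks/\sqrt m-o(s)},\qquad y_{ik}\le e^{-\|x_i-\mu_k\|/(2\sqrt M)+o(s)}\quad\text{for all }k .
\]
Fix an integer $K'>2K\sqrt{M/m}$. Call $k$ \emph{near} if $\|x_i-\mu_k\|<K's$, and \emph{far} otherwise. By \eqref{eq:pack}, the sum of $y_{ik}$ over far $k$ is $o(y_{ig_i})$. At most $(2K'+1)^p$ indices are near, so $\sum_ky_{ik}\le C\max_ky_{ik}$. Also $\sqrt\chi=o(y_{ig_i})$ by \eqref{eq:W}. Now \eqref{eq:vote} gives
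\[
y_{i\hat g_i}\ge(1-o(1))\max_ky_{ik}.
\]
In particular, $\hat g_i$ is near. By \eqref{eq:delta}, every minimizer of $k\mapsto\delta_{ik}(x_i)$ is near as well.

For near $k$, the average defining $e^{-\delta_{ik}(x_i)}$ is at least $e^{-K's/\sqrt m}$, while the indices $j\in J_0$ contribute at most $W$ to it. By \eqref{eq:W} and \eqref{eq:logA}, $\log y_{ik}=-\delta_{ik}(x_i)+o(s)$ for these $k$. We conclude that $\delta_{i\hat g_i}(x_i)\le\min_k\delta_{ik}(x_i)+o(s)$. Hence on $\Omega$, for all $i$ with $\|\zeta_i\|\le Ks$,
\begin{equation}\label{eq:rule}
\hat g_i\ne g_i\ \Rightarrow\ \Gamma_i(\zeta_i)\le o(s),\qquad\qquad \hat g_i=g_i\ \Rightarrow\ \Gamma_i(\zeta_i)\ge-o(s).
\end{equation}

\noindent\textbf{Step 3:} \emph{Two properties of $E$.}
The function $\Gamma_i$ is $2m^{-1/2}$-Lipschitz. By \eqref{eq:delta}, $\Gamma_i(0)\ge s/\sqrt M$ and $\Gamma_i(\mu_\ell-\mu_{g_i})\le-s/\sqrt M$ for $\ell\ne g_i$. So $R_i(\eta)$ is well defined for $|\eta|<M^{-1/2}$. It is at most $s/\sqrt{m_0}$ if the group of $i$ belongs to a closest pair. As $n/n_{\min}\le G\rho=e^{o(s^2)}$, eventually
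\begin{equation}\label{eq:Elow}
E(\eta)\ge ne^{-s^2/m_0}\qquad\text{for all }|\eta|<M^{-1/2}.
\end{equation}
Next fix $\eta'<\eta$ in this range. Let $z$ attain $R_i(\eta')$, and put $r:=(\eta-\eta')s\sqrt m/2$. Since $\Gamma_i(0)>\eta s$, the Lipschitz property gives $\|z\|>r$. It also shows that $z':=(1-r/\|z\|)z$ satisfies $\Gamma_i(z')\le\eta s$. Hence $R_i(\eta')\ge R_i(\eta)+r/\sqrt{M_0}$, and
\begin{equation}\label{eq:Egap}
E(\eta')\le e^{-cs^2}E(\eta),
\end{equation}
where $c>0$ depends on $\eta-\eta'$.

\medskip\noindent\textbf{Step 4:} \emph{The upper bound.}
By \eqref{eq:rule}, on $\Omega$ we eventually have $\err\le X^+$, where $X^+$ counts the $i$ with $\|\zeta_i\|>Ks$ or $\Gamma_i(\zeta_i)\le\eta s/2$. We have $\PP(\|\zeta_i\|>Ks)\le Ce^{-K^2s^2/(4M_0)}=Ce^{-2s^2/m_0}$. On the set $\{\Gamma_i\le\eta s/2\}$ the density of $\zeta_i$ is at most $Ce^{-R_i(\eta/2)^2/2}$, and the ball of radius $Ks$ has volume $Cs^p$. By \eqref{eq:Elow} and \eqref{eq:Egap},
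\[
\E X^+\le Cne^{-2s^2/m_0}+Cs^pE(\eta/2)=o(E(\eta)).
\]
Markov's inequality gives the upper bound.

\medskip\noindent\textbf{Step 5:} \emph{The lower bound.}
We may restrict attention to those $T$ for which $E(-\eta)\ge1$. Let $z_i$ attain $R_i(-\eta/2)$, and let $\mathcal I:=\{i:\|z_i\|\le Ks-1\}$. For $i\notin\mathcal I$, eventually $R_i(-\eta/2)^2/2\ge2s^2/m_0$. By \eqref{eq:Elow}, these $i$ contribute at most half of $E(-\eta/2)$.

Let $X^-$ count the $i\in\mathcal I$ with $\|\zeta_i-z_i\|\le1$. Each such $i$ has $\|\zeta_i\|\le Ks$ and $\Gamma_i(\zeta_i)\le-\eta s/2+2/\sqrt m$. By \eqref{eq:rule}, eventually $\err\ge X^-$ on $\Omega$. For $i\in\mathcal I$, the density of $\zeta_i$ on the unit ball around $z_i$ is at least $e^{-R_i(-\eta/2)^2/2-Cs}$. With \eqref{eq:Egap},
\[
\E X^-\ge e^{-Cs}E(-\eta/2)\ge e^{cs^2-Cs}E(-\eta).
\]
So $\E X^-\to\infty$, and eventually $\E X^-\ge2E(-\eta)$. Since $X^-$ is a sum of independent indicators, Chebyshev's inequality gives $\PP(X^-<\E X^-/2)\le4/\E X^-\to0$. \hfill$\Box$

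\subsubsection{Proofs of Corollaries \ref{cor:prop} and \ref{cor:refine}}

\begin{proof}[Proof of Corollary \ref{cor:prop}]
Let $\omega_{ik}:=(\sigma_i^2+\bar\sigma_k^2)^{1/2}$. These numbers are bounded away from zero and infinity. The largest term in the average defining $\delta_{ik}$ occurs for a fraction of the indices that is bounded away from zero. Thus $\delta_{ik}(x)=\|x-\mu_k\|_\Sigma/\omega_{ik}+O(1)$, uniformly in $x$.

Let $i\in I_k$ and $\nu:=\mu_\ell-\mu_k$ with $\ell\neq k$. For $|u|/s$ small enough,
\[
\min\Big\{\|z\|_\Sigma:\frac{\|z-\nu\|_\Sigma}{\omega_{i\ell}}-\frac{\|z\|_\Sigma}{\omega_{ik}}\le u\Big\}=\frac{\omega_{ik}(\|\nu\|_\Sigma-u\,\omega_{i\ell})}{\omega_{ik}+\omega_{i\ell}} .
\]
Indeed, the triangle inequality gives the lower bound, and it is attained on the segment from $0$ to $\nu$. Hence, for small $|\eta'|$,
\[
R_i(\eta')=\min_{\ell\ne k}\frac{\|\mu_\ell-\mu_k\|_\Sigma}{\sigma_i+\omega_{i\ell}\,\sigma_i/\omega_{ik}}+O(|\eta'|s+1).
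\]
Both $\omega_{i\ell}$ and $\sigma_i/\omega_{ik}$ increase with $\sigma_i$. The leading term is therefore smallest when $\sigma_i=\bar\sigma_k$. Its minimum over all $i$ equals $R_*$, which is of exact order $s$, and it is attained by at least $cn_{\min}=ne^{-o(s^2)}$ individuals. It follows that
\[
\log E(\eta')=\log n-R_*^2/2+O(|\eta'|s^2)+o(s^2).
\]
Under the first condition, $\log n-R_*^2/2\le-cs^2$, so $E(\eta')\to0$ for small $\eta'>0$. Under the second, $\log n-R_*^2/2\ge cs^2$, so $E(-\eta')\to\infty$. The claims follow from Theorem \ref{th:gauss}, because $\eta'$ can be taken arbitrarily small.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:refine}]
Work on $\Omega$, intersected with an event of probability tending to one on which $\max_i\|b_T\hat\Sigma_i-\Sigma_i\|=o(1)$. The $k$-th estimated cluster lies between $J_k$ and $J_k\cup J_0$, and $|J_0|<|J_k|$. Hence $\|b_T^{1/2}\tilde\beta_k-\mu_k\|\le2t\sqrt p=o(s)$. If $\tilde g_i=\ell\ne g_i$, then
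\[
\|\zeta_i-(\mu_\ell-\mu_{g_i})\|_{\Sigma_i}\le(1+o(1))\|\zeta_i\|_{\Sigma_i}+o(s).
\]
As $s_i\ge s/\sqrt{M_0}$, the triangle inequality gives $\|\zeta_i\|_{\Sigma_i}\ge(1/2-o(1))s_i$. The variable $\|\zeta_i\|^2_{\Sigma_i}$ is chi-squared with $p$ degrees of freedom, so this event has probability $\exp\{-(1-o(1))s_i^2/8\}$. Markov's inequality completes the proof.
\end{proof}

\subsubsection{Proof of Theorem \ref{th:imb}}

Let $I_1$ be the larger group. Since $\rho\to\infty$, we have $n\to\infty$ and $|I_2|=o(n)$. Put $x_i:=(\mu_{g_i}+\xi_i-\mu_1)/\sqrt M$, so that $A_{ij}=e^{-\|x_i-x_j\|}$. For $i\in I_1$ the $x_i$ are i.i.d.\ $N(0,I/2)$. For $j\in I_2$ we have $\E e^{\|x_j\|}\le Ce^{s/\sqrt M}=o(\rho)$. Fix two balls of diameter $1$ at distance $2$ from each other, and let $K_1,K_2$ be the sets of $i\in I_1$ with $x_i$ in these balls. By the law of large numbers and Markov's inequality, with probability tending to one,
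\[
\sum_{j\in I_1}e^{-\|x_j\|}\ge cn,\qquad\sum_{j\in I_1}e^{3\|x_j\|}\le Cn,\qquad\sum_{j\in I_2}e^{\|x_j\|}=o(n),\qquad|K_1|,|K_2|\ge cn .
\]
We work on this event, with the notation \eqref{eq:two}. The triangle inequality gives, for all $i,j$,
\begin{equation}\label{eq:P}
d_i\ge cne^{-\|x_i\|},\qquad A_{ij}/d_i\le Ce^{\|x_j\|}/n,\qquad cn^2\le\sum_id_i\le n^2 .
\end{equation}

We first bound $1-\lambda$ from below. For $\psi=u_1\mathbf 1_{K_1}/|K_1|+u_2\mathbf 1_{K_2}/|K_2|$ we have $\psi^\top A\psi\ge(e^{-1}-e^{-2})(u_1^2+u_2^2)$ and $\psi^\top D\psi\le C(u_1^2+u_2^2)$. The Courant--Fischer theorem gives $1-\lambda\ge c$.

Next we show that $f$ is bounded. By the eigenvector equation, \eqref{eq:P} and the Cauchy--Schwarz inequality,
\[
c|f_i|\le\frac Cn\Big(\sum_{j\in I_1}\frac{e^{2\|x_j\|}}{d_j}\Big)^{1/2}\Big(\sum_jd_jf_j^2\Big)^{1/2}+o(1)\max_j|f_j|\le C+o(1)\max_j|f_j| .
\]
Hence $\max_i|f_i|\le C$. For every real $u$ we have $n\sum_i(f_i-u)^2\ge\sum_id_i(f_i-u)^2\ge\sum_id_i\ge cn^2$. So the empirical variance of the $f_i$ is at least $c$. The map $u\mapsto u/\sqrt{1+u^2}$ is bi-Lipschitz on bounded sets, so the same holds for the second coordinates $U_{i2}\in[-1,1]$.

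Split the sample at the mean $\bar u$ of the $U_{i2}$. The between-cluster sum of squares of this partition is at least $(\sum_i|U_{i2}-\bar u|)^2/n\ge cn$. The $k$-means partition maximizes the between-cluster sum of squares. For unit vectors, that sum is at most four times the size of the smaller cluster. Thus both estimated clusters have at least $cn$ members, and $\err\ge cn-|I_2|$. \hfill$\Box$

\subsection{Proof for the examples (Theorem \ref{th:ex})}

Under Assumption \ref{as:ex}, Theorems 3.3 and 3.5 of YGV state that
\begin{equation}\label{eq:rate}
\max_i\|\hat\gamma_i-\gamma_i\|=O_\PP\big(\sqrt{(\log n)/T}\big)
\end{equation}
and that Assumption \ref{as:cov} holds with $b_T=T$ and $\Sigma_{i,j}=\Sigma_i+\Sigma_j$. Under the condition in (i) we therefore have $s\to\infty$ and $s^\dagger=o_\PP(s)$, and Theorem \ref{th:main}(i) applies.

For (ii) we use the linear expansion
\begin{equation}\label{eq:bahadur}
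\max_i\Big\|\sqrt T(\hat\gamma_i-\gamma_i)-\frac1{\sqrt T}\sum_{t=1}^T\mathcal H_i^{-1}z_{it}e_{it}\Big\|=o_\PP(\sqrt{\log n}).
\end{equation}
In Example \ref{ex:qr}, $e_{it}=\tau-1\{Y_{it}\le z_{it}^\top\gamma_i\}$ and $\mathcal H_i=\E[f_{Y_{it}\mid z_{it}}(z_{it}^\top\gamma_i\mid z_{it})z_{it}z_{it}^\top]$. In that case \eqref{eq:bahadur} is established by YGV in the proof of their Theorem 3.5(i), from Theorem 5.1 of Chao, Volgushev and Cheng (2017).

In Example \ref{ex:logit}, $e_{it}=Y_{it}-\Lambda(z_{it}^\top\gamma_i)$ and $\mathcal H_i=\E[\Lambda'(z_{it}^\top\gamma_i)z_{it}z_{it}^\top]$. The score equation gives $T^{-1}\sum_tz_{it}e_{it}=\tilde{\mathcal H}_i(\hat\gamma_i-\gamma_i)$, where $\tilde{\mathcal H}_i$ is the average of $T^{-1}\sum_t\Lambda'(z_{it}^\top\gamma)z_{it}z_{it}^\top$ over $\gamma$ on the segment from $\gamma_i$ to $\hat\gamma_i$. Hoeffding's inequality, the Lipschitz continuity of $\Lambda'$ and \eqref{eq:rate} give $\max_i\|\tilde{\mathcal H}_i-\mathcal H_i\|=O_\PP(\sqrt{(\log n)/T})$. The eigenvalues of $\mathcal H_i$ are bounded away from zero. So the left side of \eqref{eq:bahadur} is $O_\PP((\log n)/\sqrt T)=o_\PP(\sqrt{\log n})$.

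In both examples the vectors $\mathcal H_i^{-1}z_{it}e_{it}$ are independent, centered and uniformly bounded. Their covariance matrices have eigenvalues bounded away from zero and infinity, and $\Sigma_i$ is the slope block.

We now use the following consequence of Zaitsev (1987) and the Strassen--Dudley theorem. Let $X$ be a sum of independent centered vectors in $\R^d$, each of norm at most $B$. For any $u>0$, $X$ can be coupled with a centered Gaussian vector $X'$ of the same covariance so that
\[
\PP(\|X-X'\|>u)\le C_d\,e^{-u/(C_dB)},
\]
where $C_d$ depends only on $d$. Apply this independently for each $i$ to the sum in \eqref{eq:bahadur}, with $B=C/\sqrt T$ and with $u$ a sufficiently large multiple of $(\log n)/\sqrt T$. Let $\zeta_i$ consist of the slope coordinates of the resulting Gaussian vector. The union bound and \eqref{eq:bahadur} give $\max_i\|\xi_i-\zeta_i\|=o_\PP(\sqrt{\log n})=o_\PP(s)$. \hfill$\Box$

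\end{document}
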